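\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\prior}{P_{\mathfrak{A}}}

\title{A Short Proof of the Bayesian Semantics of R\'enyi and
Zero-Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper aims to make the Bayesian guarantees of R\'enyi and zero-concentrated
differential privacy easy to verify. Kifer et al.\ (2022) bounded, for every prior, the
probability that using a person's record multiplies an attacker's posterior belief in that
record by $e^\epsilon$ or more. We prove their theorem, with the same hypotheses and
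constants, from Bayes' rule and one application of Bernoulli's inequality. Their bound for an
attacker who knows all the other records follows in one more line. We also extend their
guarantee for $f$-differential privacy to arbitrary priors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{dmns} limits how much one record can affect the output distribution
of an algorithm. The 2020 Census redistricting data were protected with one of its variants,
zero-concentrated differential privacy (zCDP) \cite{zcdp,topdown}, which is closely related to
R\'enyi differential privacy (RDP) \cite{rdp}. Both variants are defined by moment
inequalities, which do not directly say what an attacker can learn.

Kifer et al.\ \cite{kifer} supplied a Bayesian interpretation. They compare an attacker's
posterior after a release with the posterior the attacker would hold had the target's record
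been replaced by a statistical substitute. Their Theorem~7.5, which we take as their main
theorem, shows that the ratio of the two posteriors is unlikely to be large, however the records
are correlated. Our goal is a simpler proof of that theorem. The results are as follows.
\begin{itemize}
\item \emph{Arbitrary priors}: We prove Theorem~7.5 of \cite{kifer} in full. Apart from the
privacy definition, the only inequality needed is Bernoulli's, $x^\alpha\ge 1+\alpha(x-1)$. We
do not use the inequalities of Markov, Jensen or H\"older, or any lemma about R\'enyi
divergence.
\item \emph{Attackers who know the other records}: Theorem~7.3 of \cite{kifer}, which has a
separate proof there, is a one-line consequence of the same estimate.
\item \emph{$f$-differential privacy}: Theorem~7.4 of \cite{kifer} assumes that the attacker
knows the other records. A short additional argument shows that it holds for every prior.
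\end{itemize}

Section~\ref{sec:informal} explains the idea, and Section~\ref{sec:notation} fixes notation and
definitions. Section~\ref{sec:bayes} states the guarantees. Section~\ref{sec:related} compares
the argument with earlier ones and credits its ingredients, and Section~\ref{sec:conc}
concludes. Complete proofs, which rely on no result from the privacy literature, are in
Appendix~\ref{app:proofs}.

\section{Informal Introduction to the Argument}\label{sec:informal}

Fix an output $\omega$. Let $a$ be its probability when the target's true record is used, and
let $b$ be its probability when the substitute is used. The attacker knows neither the other
records nor the substitute, and so works with the averages $p$ of $a$ and $q$ of $b$. The ratio
of posteriors turns out to be $p/q$. We must therefore bound the total mass that $p$ puts on the
\emph{bad} outputs, those with $p\ge e^\epsilon q$.

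The obstacle is that RDP controls the nonlinear quantity $a^\alpha b^{1-\alpha}$, summed over
outputs, while badness depends only on averages. The usual remedy has two stages. One first
proves that averaging cannot increase R\'enyi divergence, and then converts the resulting moment
bound for $p/q$ into a tail bound.

Both stages can be skipped, because badness is a \emph{linear} condition on $p$ and $q$. Before
averaging, replace the nonlinear quantity by its tangent along the threshold $a=e^\epsilon b$:
\[
a+(\alpha-1)(a-e^\epsilon b)\;\le\;e^{-(\alpha-1)\epsilon}\,a^\alpha b^{1-\alpha}.
\]
The left side averages to $p+(\alpha-1)(p-e^\epsilon q)$, which is at least $p$ on every bad
output. The right side, summed over outputs, is at most $e^{(\alpha-1)(\gamma-\epsilon)}$ by the
definition of $(\alpha,\gamma)$-RDP. This is the bound we want.

\section{Notation and Privacy Definitions}\label{sec:notation}

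A dataset $\D$ holds one record per person, and $\D^-$ is what remains when the target's record
is removed. As in \cite{kifer}, the set of possible datasets is discrete, and two datasets are
\emph{neighbors} if they differ only in the contents of one person's record. We count each
dataset as its own neighbor. This changes none of the definitions below, which hold trivially
for identical datasets.

A mechanism $M$ is a randomized algorithm whose output $\omega$ may be discrete or continuous.
We write $m_{\D}(\omega)$ for the mass function or density of $M(\D)$, and $\int$ for the
corresponding sum or integral over outputs.\footnote{There are countably many datasets, so a
common dominating measure always exists. For densities, statements about individual outputs are
meant almost everywhere.} For $\alpha>1$, the expression $a^\alpha b^{1-\alpha}$ is $0$ when
$a=0$ and is $\infty$ when $a>0=b$. Logarithms are natural.

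\begin{definition}[RDP \cite{rdp} and zCDP \cite{zcdp}]\label{def:rdp}
Let $\alpha>1$ and $\gamma\ge0$. A mechanism satisfies $(\alpha,\gamma)$-RDP if, for all
neighbors $\D_1,\D_2$,
\begin{equation}\label{eq:rdp}
\int m_{\D_1}^{\alpha}\,m_{\D_2}^{1-\alpha}\;\le\;e^{(\alpha-1)\gamma}.
\end{equation}
It satisfies $\rho$-zCDP if it satisfies $(\alpha,\rho\alpha)$-RDP for every $\alpha>1$.
\end{definition}

\begin{definition}[$f$-DP \cite{gdp}]\label{def:fdp}
Let $f:[0,1]\to[0,1]$ be continuous, convex and non-increasing, with $f(x)\le1-x$. A mechanism
$M$ satisfies $f$-DP if every test $A$ with values in $\{0,1\}$, possibly randomized, obeys
\[
P\big(A(M(\D_1))=1\big)\le 1-f\big(P(A(M(\D_2))=1)\big)
\]
for all neighbors $\D_1,\D_2$. We write $f^{-1}(z)=\inf\{x\in[0,1]:f(x)\le z\}$.
\end{definition}

\section{Bayesian Posterior-to-Posterior Semantics}\label{sec:bayes}

\subsection{The Actual and Counterfactual Worlds}

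We use the framework of \cite[Section~7.2]{kifer}. The dataset $\X=\X^-\cup\{R\}$ is drawn from
the attacker's prior $\prior$, where $R$ is the target's record. The prior is arbitrary, and it
is independent of the randomness in $M$.

In the \emph{actual world}, the attacker observes $M(\X)$. In the \emph{counterfactual world}, a
substitute $R'$ is drawn afresh from $\prior(R=\cdot\mid\X^-)$, and the attacker observes
$M(\X')$, where $\X'=\X^-\cup\{R'\}$. The datasets $\X$ and $\X'$ are always neighbors. For a
record $r$ of positive prior probability, the \emph{posterior-to-posterior ratio} is
\[
\Lambda_r(\omega)=\frac{\prior(R=r\mid M(\X)=\omega)}{\prior(R=r\mid M(\X')=\omega)}.
\]
Let $P_{\omega\mid r}$ be the distribution of $M(\X)$ given $R=r$. This is the distribution of
the release when the prior is correct and $r$ is the true record.

\subsection{Semantics of RDP and zCDP for Arbitrary Priors}

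\begin{theorem}[{\cite[Theorem~7.5]{kifer}}]\label{thm:main}
Let $\prior$ be any prior, and let $r$ be a record with $\prior(R=r)>0$.
\begin{itemize}
\item If $M$ satisfies $(\alpha,\gamma)$-RDP, then for every $\epsilon$,
\[
P_{\omega\mid r}(\Lambda_r\ge e^\epsilon)\le e^{(\alpha-1)(\gamma-\epsilon)}.
\]
\item If $M$ satisfies $\rho$-zCDP, then for every $\epsilon>\rho$,
\[
P_{\omega\mid r}(\Lambda_r\ge e^\epsilon)\le e^{-(\epsilon-\rho)^2/(4\rho)}.
\]
\end{itemize}
\end{theorem}

\noindent When $\rho=0$, the zCDP bounds here and below are read as $0$. Post-processing
preserves both definitions \cite{rdp,zcdp}, so the theorem also covers any secondary analysis of
the release.

\subsection{Semantics of RDP and zCDP When the Other Records Are Known}

Suppose now that the prior puts probability one on $\X^-=\D^-$. The ratio then takes the form
\begin{equation}\label{eq:known}
\Lambda_r(\omega)=
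\frac{m_{\D^-\cup\{r\}}(\omega)}{\sum_{r'}\prior(R=r')\,m_{\D^-\cup\{r'\}}(\omega)},
\end{equation}
which we take as the definition of $\Lambda_r$ when $r$ has prior probability zero. Let
$P_\omega$ be the unconditional distribution of $M(\X)$. The next guarantee concerns any fixed
candidate $r$, whether or not it is the true record.

\begin{theorem}[{\cite[Theorem~7.3]{kifer}}]\label{thm:known}
Suppose that $\prior(\X^-=\D^-)=1$, and let $r$ be any record.
\begin{itemize}
\item If $M$ satisfies $(\alpha,\gamma)$-RDP, then
$P_\omega(\Lambda_r\ge e^\epsilon)\le e^{-(\epsilon-\gamma)\alpha-\gamma}$ for every $\epsilon$.
\item If $M$ satisfies $\rho$-zCDP, then
$P_\omega(\Lambda_r\ge e^\epsilon)\le e^{-(\epsilon+\rho)^2/(4\rho)}$ for every $\epsilon>\rho$.
\end{itemize}
\end{theorem}

\noindent Each bound is exactly $e^{-\epsilon}$ times its counterpart in
Theorem~\ref{thm:main}, and the proof explains this factor.

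\subsection{Semantics of $f$-DP for Arbitrary Priors}

Looking directly at the set of bad outputs also works for $f$-DP. The following statement is
Theorem~7.4 of \cite{kifer} without its restriction on the prior.

\begin{theorem}\label{thm:fdp}
Let $\prior$ be any prior, and let $r$ be a record with $\prior(R=r)>0$. Suppose that $M$
satisfies $f$-DP, that $\delta\in(0,1]$, and that
$\epsilon\ge\log\big(\delta/f^{-1}(1-\delta)\big)$. Then
\[
P_{\omega\mid r}(\Lambda_r>e^\epsilon)\le\delta.
\]
When the other records are known, this holds for every $r$, with $\Lambda_r$ as in
\eqref{eq:known} and $\omega$ drawn from $M(\D^-\cup\{r\})$.
\end{theorem}

\begin{example}
The continuous Gaussian mechanism calibrated to $\rho$-zCDP satisfies $f$-DP with
$f(x)=\Phi(\Phi^{-1}(1-x)-\sqrt{2\rho})$, where $\Phi$ is the standard normal distribution
function \cite{gdp}. Take the redistricting value $\rho=2.63$ \cite{topdown} and failure
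probability $\delta=0.05$. For arbitrary priors, Theorem~\ref{thm:main} gives
$\epsilon\approx8.24$, while Theorem~\ref{thm:fdp} gives $\epsilon\approx7.11$. The Census itself
used discrete Gaussian noise, so the second figure is only an illustration.
\end{example}

\section{Related Work}\label{sec:related}

Kasiviswanathan and Smith \cite{ks}, developing ideas of Dwork and McSherry, studied
posterior-to-posterior semantics for pure and approximate differential privacy. The
counterfactual world used here, the statements of Theorems~\ref{thm:main} and~\ref{thm:known},
and the observation that the two worlds have the same output distribution are due to Kifer et
al.\ \cite{kifer}. More recent work \cite{kazan,sorensen} bounds posterior-to-prior ratios for
membership inference. We know of no published proof of Theorem~\ref{thm:main} other than the
original, but standard facts give two more. The three compare with ours as follows.
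\begin{itemize}
\item \emph{The original proof} applies Markov's inequality to $\Lambda_r^{\alpha-1}$, rewrites
the resulting moment, and applies Jensen's inequality with weights that depend on the output. It
takes about fifteen displayed steps.
\item \emph{The proof by quasi-convexity} is the shortest that we can assemble from standard
lemmas. After Bayes' rule, it bounds the R\'enyi divergence between the two mixtures by joint
quasi-convexity (\cite{veh}; \cite[Lemma~2.2]{zcdp}) and then applies Markov's inequality as in
\cite[Lemma~3.5]{zcdp}. The Jensen step of the original proof is still there, inside the cited
lemma. Written out, this route needs the joint convexity of $a^\alpha b^{1-\alpha}$, Jensen's
inequality and Markov's inequality.
\item \emph{The proof by probability preservation} applies Mironov's event-wise bound
\cite{rdp}, which comes from H\"older's inequality, to each pair of neighbors. It then averages
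with Jensen's inequality and solves for the probability of the bad set.
\end{itemize}
Our proof replaces each of these combinations by one scalar inequality and linearity of
expectation. That inequality is itself an instance of convexity, but it is a single tangent,
fixed in advance and the same for every output. No moment or divergence of the mixtures is ever
formed.

The two ingredients have been used separately. Up to a change of variables,
inequality~\eqref{eq:bernoulli} below is the pointwise bound behind the conversion from RDP to
approximate differential privacy of Canonne, Kamath and Steinke \cite[Proposition~12]{cks}; see
also \cite{balle}. Applying a linear privacy inequality to the set where a likelihood ratio is
large is the usual way to obtain tail bounds from approximate differential privacy
\cite{ks,zhao,kazan}. What we add is that the two combine with no loss in the constant, and that
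the combination reduces to the two displays \eqref{eq:pointwise} and \eqref{eq:tail}.

We have not found Theorem~\ref{thm:fdp} stated for arbitrary priors. Its proof uses the
convexity of $f$-DP \cite{gdp} and a rescaling step that Kifer et al.\ use to show that their
definitions of probabilistically-bounded differential privacy are equivalent
\cite[Section~5.2]{kifer}.

\section{Conclusions}\label{sec:conc}

The posterior-to-posterior guarantees of RDP and zCDP follow from Bayes' rule and Bernoulli's
inequality. The prior causes no difficulty because the only expression that must be averaged
exactly is linear. The same estimate covers attackers who know the other records, and the $f$-DP
guarantee also holds for every prior. As in \cite{kifer}, the probabilities are computed under a
correct prior, and the invariants that the Census published without noise are outside the scope
of the analysis.

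\clearpage
\appendix
\section{Proofs from Section~\ref{sec:bayes}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ denote expectation over the pair $(\X,\X')$ given $R=r$, and set
\[
p(\omega)=E[m_{\X}(\omega)],\qquad q(\omega)=E[m_{\X'}(\omega)].
\]
These are the output densities in the two worlds given $R=r$. In particular, $p$ is the density
of $P_{\omega\mid r}$.

\medskip\noindent\emph{Step 1: Bayes' rule.}
Unconditionally, $\X'$ has the same distribution as $\X$, so the output has the same marginal
density $u$ in both worlds. The two posteriors are $\prior(R=r)\,p/u$ and $\prior(R=r)\,q/u$.
Hence $\Lambda_r=p/q$, and it suffices to bound $\int_S p$ for
$S=\{\omega:p(\omega)\ge e^\epsilon q(\omega)\}$.

\medskip\noindent\emph{Step 2: Bernoulli's inequality.}
For all $a,c\ge0$,
\begin{equation}\label{eq:bernoulli}
a+(\alpha-1)(a-c)\le a^\alpha c^{1-\alpha}.
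\end{equation}
For $c>0$ this is $1+\alpha(x-1)\le x^\alpha$ at $x=a/c$, multiplied by $c$. For $c=0$ it holds
by the convention of Section~\ref{sec:notation}. Put $a=m_{\X}(\omega)$ and
$c=e^\epsilon m_{\X'}(\omega)$, and take expectations. On $S$, this gives
\begin{equation}\label{eq:pointwise}
p\;\le\;p+(\alpha-1)(p-e^\epsilon q)\;\le\;
e^{-(\alpha-1)\epsilon}\,E\big[m_{\X}^\alpha\,m_{\X'}^{1-\alpha}\big].
\end{equation}
The right side is nonnegative everywhere, and $\X,\X'$ are neighbors. Integrating and using
\eqref{eq:rdp} yields
\begin{equation}\label{eq:tail}
\int_S p\;\le\;e^{-(\alpha-1)\epsilon}\,E\int m_{\X}^\alpha\,m_{\X'}^{1-\alpha}
\;\le\;e^{(\alpha-1)(\gamma-\epsilon)}.
\end{equation}

\medskip\noindent\emph{Step 3: zCDP.}
In \eqref{eq:tail}, take $\alpha=(\epsilon+\rho)/(2\rho)>1$ and $\gamma=\rho\alpha$. The exponent
becomes $-(\epsilon-\rho)^2/(4\rho)$. (If $\rho=0$, let $\alpha\to\infty$.)
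\end{proof}

\begin{remark}
Step 1 also gives the guarantee for pure $\epsilon$-differential privacy
\cite[Theorem~7.1]{kifer}. In that case
$e^{-\epsilon}m_{\X'}\le m_{\X}\le e^\epsilon m_{\X'}$, and taking expectations gives
$e^{-\epsilon}\le\Lambda_r\le e^\epsilon$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Steps 2 and 3 above use only that $(\X,\X')$ is a random pair of neighbors. Apply them to the
pair $(\D^-\cup\{r\},\,\D^-\cup\{R'\})$. Then $p$ and $q$ are the numerator and denominator of
\eqref{eq:known}, and $q$ is the density of $P_\omega$. By the definition of $S$,
\[
P_\omega(\Lambda_r\ge e^\epsilon)\le\int_S q\le e^{-\epsilon}\int_S p.
\]
The two bounds on $\int_S p$ give the two claims, because
\[
-\epsilon+(\alpha-1)(\gamma-\epsilon)=-(\epsilon-\gamma)\alpha-\gamma
\qquad\text{and}\qquad
-\epsilon-\frac{(\epsilon-\rho)^2}{4\rho}=-\frac{(\epsilon+\rho)^2}{4\rho}.\qedhere
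\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}]
Take $p$ and $q$ from the proof of Theorem~\ref{thm:main}, or from the proof of
Theorem~\ref{thm:known} for the last assertion. In either case $\Lambda_r=p/q$, and $p,q$ are
averages over a random pair of neighbors. Set
\[
T=\{\omega:p(\omega)>e^\epsilon q(\omega)\},\qquad s=\int_T p,\qquad t=\int_T q.
\]
We must show that $s\le\delta$. The function $g=1-f$ is concave and nonnegative. Apply
Definition~\ref{def:fdp} to the indicator of $T$ and average over the pair. By Jensen's
inequality, $s\le g(t)$.

Suppose that $s>\delta$, and let $\theta=\delta/s\in(0,1)$. Since $s>0$, the definition of $T$
gives $t<e^{-\epsilon}s$. Thus $\theta t<e^{-\epsilon}\delta\le f^{-1}(1-\delta)$, and the
definition of $f^{-1}$ gives $g(\theta t)<\delta$. On the other hand, concavity gives
\[
g(\theta t)\ge\theta g(t)+(1-\theta)g(0)\ge\theta s=\delta,
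\]
a contradiction.
\end{proof}

\end{document}
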